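# Performance Envelopes That Never Need Freezing for Rate-Limited Boresight Alignment among Disjoint Forbidden Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei et al. reconcile prescribed performance with pointing safety by freezing the performance constraint whenever the two conflict. This paper asks for the tightest envelope that never has to be frozen. We allow any finite number of pairwise disjoint forbidden cones, bound the norm of the angular velocity by $v$, and impose no torque limit. For initial angles up to $2\arccos\alpha\approx57.06^\circ$, where $\alpha=0.8785\ldots$ is the Goemans–Williamson constant, the answer is exactly a raised cosine, and one cone is as harmful as any number. A reactive law, meaning a deterministic law that learns of a cone only on contact, can guarantee this envelope if and only if the initial angle is at most that threshold. For every initial angle below $180^\circ$, we determine the best reactive envelope to within a delay of $0.05/v$, and exactly while the pointing angle is at least $90^\circ$. When the cones are known, a rigid body of unknown inertia starting from rest meets the guaranteed envelopes with any positive margin. For per-axis rate limits, we find the sharp worst-case slew time in the small-angle limit.

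## I. INTRODUCTION

Reorienting a spacecraft instrument involves three competing demands. The boresight must avoid bright objects, the body must rotate slowly enough for its attitude sensors, and the pointing error must decay on schedule. Prescribed Performance Control (PPC) [2] and funnel control [3] express the last demand as a time-varying envelope on the error.

Lei et al. [1] observed that a rate-limited detour can be too slow for such an envelope. Their Switched Prescribed Performance Function freezes the normalized error during the detour. Funnels that widen under input saturation follow a related idea [4]. In both cases the final envelope is known only after the maneuver. This leaves a basic question: *which envelopes can be promised in advance, however the cones are placed?*

Later work does not settle this question. Prescribed-time and fixed-time controllers for disjoint cones are given in [5], [6], and stabilization under more general spherical constraints in [7]. These are constructions, without a matching limit on the error transient at a given slew rate. The input needed to retain a fixed envelope is studied in [8], without obstacles.

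The closest quantitative results concern path length. Follow the direct route and replace each chord through a disc by the shorter boundary arc, in the manner of the Bug algorithms [9]. This classical construction lengthens the route by a factor of at most $\pi/2$. Shortest paths through circle packings were studied by L. Fejes Tóth [10]. Adversarial lower bounds for unknown obstacles originate in online navigation [11], [12], and we use that technique. An envelope requires more than a length bound, since one trajectory must reach every accuracy level on time. Moreover, the factor $\pi/2$ is not optimal on the sphere.

To our knowledge, the following results are new. All concern disjoint cones and assume no torque limit.

1. Under a norm bound on the rate, the optimal envelope for slews up to $\Theta^*\approx57.06^\circ$ is a raised cosine. It is optimal even among planners that know every cone.
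2. For reactive laws, $\Theta^*$ is a sharp threshold. Beyond it, small cones force about $1.38$ radians of travel per radian of progress. We give an explicit lower envelope and match it up to a delay of $0.05/v$.
3. Under per-axis rate limits, the worst-case time of a small slew is governed by the perimeter of a section of the octahedron. Its leading term is smallest when the boresight lies along a body diagonal.

**Notation.** Distances on the unit sphere $\mathbb S^2$ are geodesic. A cone is identified with its closed spherical cap. The chord of an angle $s$ is $c(s)=2\sin(s/2)$, and $\mathbf a^\times$ is the cross-product matrix of $\mathbf a$.

## II. PROBLEM FORMULATION

### A. Reduced-Attitude System

The spacecraft obeys
$$\dot R=R\boldsymbol\omega^\times,\qquad J\dot{\boldsymbol\omega}=-\boldsymbol\omega\times J\boldsymbol\omega+\mathbf u+\mathbf d, \tag{1}$$
where $R\in SO(3)$, $\mathbf u$ is the control torque and $\mathbf d$ is a disturbance. The body-fixed boresight $\mathbf b$ has inertial direction $\mathbf q=R\mathbf b$. It starts at $\mathbf p$ and must reach $\mathbf r$.

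The *level* $\Theta$ of a point is its distance from $\mathbf r$, and its *meridian* is the shortest arc to $\mathbf r$. As in [1], the pointing error is $x_e=1-\cos\Theta$. Throughout, the initial level satisfies $0<\Theta_0<\pi$.

### B. Pointing-Forbidden and Angular Velocity Constraints

**Assumption 1.** The forbidden cones are finitely many, pairwise disjoint, and contain neither $\mathbf p$ nor $\mathbf r$.

Such a family is called a *scene*. The number, sizes and positive clearances of the cones are unrestricted.

Except in Section VI, the rate constraint is $\|\boldsymbol\omega\|\le v$. A *safe trajectory* is then a $v$-Lipschitz curve from $\mathbf p$ that avoids the interiors of the cones. Section V restores the dynamics and makes all constraints strict. Taking $v=M_\omega$ enforces the per-axis limit $M_\omega$ of [1].

### C. Problem Statement and Major Challenge

A *guidance law* assigns a safe trajectory $\mathbf q_{\mathcal C}$ to each scene $\mathcal C$. Its worst-case error is
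$$E(t)=\sup_{\mathcal C}x_e(\mathbf q_{\mathcal C}(t)).$$
We seek the smallest possible function $E$.

**Definition 1.** A law is *reactive* if the following holds for all scenes $\mathcal C\subset\mathcal C'$. Whenever $\mathbf q_{\mathcal C}([0,t])$ meets no cone of $\mathcal C'\setminus\mathcal C$, the trajectories $\mathbf q_{\mathcal C}$ and $\mathbf q_{\mathcal C'}$ agree on $[0,t]$.

A reactive law may therefore use the centre and radius of every cone it has touched, but it has no look-ahead.

One cone can force a path of length arbitrarily close to $\pi\sin(\Theta_0/2)$. Matching this leaves a budget of only $\frac\pi2\cos(\Theta/2)$ per radian of progress, whereas the classical detour can cost $\pi/2$. Each detour must consequently end early, at a carefully chosen point. The error must also be controlled during the detour.

## III. ENVELOPE AND GUIDANCE DESIGN

### A. Core Logic

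Starting at the top of a small circle and travelling through a central angle $\phi$ costs approximately $\phi/(1-\cos\phi)$ per unit of descent. No other cone can interfere along this arc. Set
$$\kappa=\min_{0<\phi\le\pi}\frac{\phi}{1-\cos\phi}\approx1.38005,\qquad \alpha=\frac{2\kappa}{\pi}\approx0.878567,\qquad \Theta^*=2\arccos\alpha .$$
The minimum occurs at $\phi^*\approx2.33112$. The same minimization defines the Goemans–Williamson constant $\alpha$ [13]. The budget $\frac\pi2\cos(\Theta/2)$ covers the cost $\kappa$ exactly when $\Theta\le\Theta^*$.

### B. Performance Function Design

For $0\le s\le w\le u<\pi$, define
$$T(w,s)=c(w)\arccos\frac{c(s)}{c(w)},\qquad F(u,s)=\max_{s\le w\le u}\big[\kappa(u-w)+T(w,s)\big], \tag{2}$$
with $T(0,0)=0$. Here $T(w,s)$ is the arc length from level $w$ to level $s$ on the circle whose diameter joins a point of level $w$ to $\mathbf r$. Also put
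$$V(u)=F(u,0)=\int_0^u\max\Big\{\kappa,\frac\pi2\cos\frac y2\Big\}\,dy .$$

The two envelopes are given by
$$\rho_c(t)=x_e(0)\cos^2\!\Big(\min\Big\{\frac{vt}{\sqrt{2x_e(0)}},\frac\pi2\Big\}\Big), \tag{3}$$
$$\rho_*\big(F(\Theta_0,s)/v\big)=1-\cos s\quad(0\le s\le\Theta_0), \tag{4}$$
with $\rho_*(t)=0$ for $t\ge V(\Theta_0)/v$. Replacing $F$ by $T$ in (4) gives (3). The next lemma shows in particular that $\rho_*$ is well defined.

**Lemma 1.**

(a) If $s\le u\le u'$, then $F(u',s)\ge F(u,s)+V(u')-V(u)$. In particular, $F(u,s)\ge V(u)-V(s)$.

(b) For $0<s<u$, one has $-\partial_sF(u,s)=1/\sin\beta_*(s)$ with $\beta_*\in(0,\pi/2)$. The function $\cos\beta_*$ increases with $s$ and is at least $\tan(s/2)/\tan(u/2)$.

(c) If $\Theta_0\le\Theta^*$, then $\rho_*=\rho_c$.

*Proof.* With $\psi=\arccos(c(s)/c(w))$,
$$\partial_wT=\cos\frac w2\,(\psi+\cot\psi),\qquad -\partial_sT=\frac{\cos(s/2)}{\sin\psi}.$$
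The function $\psi+\cot\psi$ decreases from $\infty$ to $\pi/2$ on $(0,\pi/2]$. Hence $\partial_wT$ strictly decreases in $w$ and increases in $s$. It equals $\kappa$ at a unique $\hat w(s)\in(s,\pi)$, which is continuous and increasing, with $\hat w(0)=\Theta^*$.

The unique maximizer in (2) is thus $w=\min\{u,\hat w(s)\}$, which proves (c). It also gives $\partial_uF=\max\{\kappa,\partial_wT(u,s)\}\ge V'(u)$, which proves (a).

By the envelope theorem, $\partial_sF=\partial_sT$ at the maximizer. Using $\sin(s/2)=\sin(w/2)\cos\psi$, we obtain
$$\cos\beta_*=\frac{\tan(s/2)}{\tan(w/2)},\qquad \cot\beta_*=\cos\frac w2\,\cot\psi .$$
The first identity gives the lower bound in (b), and monotonicity where $w=u$. Where $w=\hat w(s)$, the quantity $\psi+\cot\psi=\kappa/\cos(\hat w/2)$ increases with $s$. Thus $\psi$ decreases, and $\cot\beta_*=\kappa/(1+\psi\tan\psi)$ increases. ∎

### C. Geometry of a Detour

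A cone containing $-\mathbf r$ never blocks descent along a meridian. Indeed, stereographic projection from $-\mathbf r$ maps its complement to a convex set containing the image of $\mathbf r$. We therefore consider cones whose centre level $d$ and radius $a$ satisfy $0<d-a<d+a<\pi$.

At a boundary point of level $s$, let $\beta(s)$ be the angle between the directions to $\mathbf r$ and to the centre. Unit-speed descent along the boundary has $\dot\Theta=-\sin\beta$. The spherical law of cosines gives
$$\cos\beta(s)=P\tan\frac s2-Q\cot\frac s2,\qquad P=\frac{\cos a+\cos d}{2\sin a},\quad Q=\frac{\cos a-\cos d}{2\sin a}. \tag{5}$$
Every pair $P,Q>0$ comes from such a cone, through $\cot a=P+Q$ and $\cos d=(P-Q)\sin a$.

The increasing function $\cos\beta$ vanishes at a *tangent level* $s_0$, and $s_0<\pi/2$ exactly when $d<\pi/2$. The cone blocks descent only at boundary points above $s_0$.

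Suppose descent is blocked at level $u$, so that $0<\cos\beta(u)\le1$. Dividing $P$ and $Q$ by $\cos\beta(u)$ defines a *comparison cone*. Its top is at level $u$, and it has the same tangent level. Its value of $|\cos\beta|$ is at least as large at each level. The actual boundary therefore descends through all levels of the comparison cone at least as quickly.

From now on, $d,a,\beta$ refer to the comparison cone. Thus $u=d+a$, and its bottom level is $n=d-a>0$. At central angle $\phi$ from its top, the level $s$ and arc length $\ell(s)$ satisfy
$$\cos s=\cos d\cos a-\sin d\sin a\cos\phi,\qquad \ell(s)=\phi\sin a=\int_s^u\frac{dy}{\sin\beta(y)}. \tag{6}$$

### D. Design of the Exit Level

We need a second budget $W$, slightly larger than $V$. Let $W(0)=0$ and
$$W'(y)=\begin{cases}\max\{1.45,\frac\pi2\cos\frac y2\},&y\le\pi/2,\\ \kappa,&y>\pi/2.\end{cases}$$
Put $\theta=\arccos(2.9/\pi)\in(0.39,0.4)$. The difference $W'-V'$ is nonnegative, is below $0.07$, and vanishes outside $(2\theta,\pi/2]$. It is convex on $[2\theta,\Theta^*]$. Hence
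$$\int_0^\pi(W'-V')\,dy\le0.07\Big(\frac\pi2-\theta-\frac{\Theta^*}2\Big)<0.05. \tag{7}$$

**Lemma 2.** Let $U=V$ if $d\ge\pi/2$ or $u\le\Theta^*$, and let $U=W$ otherwise. There is an exit level $e\in[n,s_0]$ with
$$\ell(e)\le U(u)-U(e). \tag{8}$$

*Proof.* It suffices to find any $e\in[n,u)$ satisfying (8). To see this, write (8) as $\int_e^u(1/\sin\beta-U')\le0$. The integrand increases on $[s_0,u)$. If $e>s_0$, it is therefore nonpositive on $[s_0,e]$, and $e$ can be lowered to $s_0$.

*Case 1: $d\ge\pi/2$.* Exit at $\phi=\phi^*$. Since $\pi/2\le d\le(u+e)/2<\pi$, equation (6) gives
$$\frac{\ell(e)}\kappa\sin d=\cos e-\cos u=2\sin\frac{u+e}2\sin\frac{u-e}2\le(u-e)\sin d .$$
Thus $\ell(e)\le\kappa(u-e)\le V(u)-V(e)$.

*Case 2: $u\le\Theta^*$.* Here $V=\frac\pi2c$ on $[0,u]$. Put $\nu=c(n)/c(u)$, $\delta=2\sin a/c(u)$ and $\psi=\phi/2$. By (6), inequality (8) becomes
$$\frac2\pi\delta\psi+\sqrt{\cos^2\psi+\nu^2\sin^2\psi}\le1. \tag{9}$$
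The planar triangle with angles $a$, $n/2$ and $\pi-u/2$ shows that $\delta^2+\nu^2+2\delta\nu\cos(u/2)=1$. Since $\cos(u/2)\ge\alpha$ and increasing $\delta$ makes (9) harder, we may assume
$$\delta^2+\nu^2+2\alpha\delta\nu=1. \tag{10}$$

If $\delta\le1/2$, take $\psi=\phi^*/2$, so that $\sin^2\psi=\phi^*/(\pi\alpha)$. Squaring and using (10) reduces (9) to
$$\nu+\Big(\frac1{2\alpha}+\frac{\phi^*}{2\pi}\Big)\delta\ge1 .$$
The coefficient of $\delta$ exceeds $0.94$. The function $\nu=\sqrt{1-(1-\alpha^2)\delta^2}-\alpha\delta$ is concave, equals $1$ at $\delta=0$, and equals $0.5317\ldots$ at $\delta=1/2$. The inequality holds at both endpoints, hence throughout.

If $\delta>1/2$, then $\nu<0.54$. Take $\psi=(\pi-\nu)/2$. The square root in (9) is at most
$$\nu\sqrt{1+(1-\nu^2)/4}\le\frac{9\nu-\nu^3}8.$$
Also, (10) gives $\delta\le1-0.878\nu-0.114\nu^2$. The left side of (9) is therefore at most
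$$(1-0.878\nu-0.114\nu^2)\Big(1-\frac\nu\pi\Big)+\frac{9\nu-\nu^3}8\le1-\nu\,(0.071-0.166\nu+0.088\nu^2).$$
The last bracket decreases on $[0,0.54]$ and is positive at $0.54$.

*Case 3: $d<\pi/2$, with $U=W$.* Exit at $\phi=\pi-\eta$, where $\eta=2\sin n/(\pi\sin d)<2/\pi$. Equation (6) gives $e<\pi/2$ and
$$(e-n)\sin n\le\cos n-\cos e\le\tfrac12\eta^2\sin d\sin a .$$
Since $W'\le\pi/2$, we have $W(e)-W(n)\le\frac12\eta\sin a$. Consequently,
$$W(u)-W(e)-\ell(e)\ge H:=W(n+2a)-W(n)-\pi\sin a+\frac g\pi,$$
where
$$g=\frac{\sin a\sin n}{\sin(n+a)}=\frac1{\cot a+\cot n}.$$
We prove $H\ge0$ for all $n,a>0$ with $n+a<\pi/2$. The function $g$ increases in both variables, and $W'\ge\kappa$. Thus $H$ increases in $a$ wherever $\cos a\le\alpha$, so we may assume $\cos a\ge\alpha$.

First suppose $n+2a>\pi/2$. At least half of $[n,n+2a]$ lies below $\pi/2$, so $W(n+2a)-W(n)\ge2.83a$. With $z=1-\cos a$, the bound $n>\pi/2-2a>0$ gives
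$$\frac g{\sin a}\ge\frac{\cos2a}{\cos a}=1-z(2+\sec a)\ge1-\pi z .$$
The classical Cusa–Huygens inequality gives $a/\sin a\ge3/(2+\cos a)\ge1+z/3+z^2/9$. Hence
$$\frac H{\sin a}\ge2.83\Big(1+\frac z3+\frac{z^2}9\Big)-\pi+\frac1\pi-z\ge0.0067-0.057z+0.31z^2>0,$$
because the last quadratic has negative discriminant.

Now suppose $n+2a\le\pi/2$. Put $A=\min\{a/\theta,1\}$ and $B=\min\{n/(2\theta),1\}$. Using $\cos y-\cos y'\le(y'^2-y^2)/2$ for $0\le y\le y'$, we get
$$\pi\sin a-W(n+2a)+W(n)=\pi\int_0^a\big[\cos y-\cos\min\{y+\tfrac n2,\theta\}\big]dy\le\frac\pi2\theta^3I,$$
where $I=\int_0^A[\min\{y+B,1\}^2-y^2]\,dy$. Also,
$$g\ge\frac{an}{a+n}\ge\frac{2\theta AB}{A+2B}.$$
Since $4/(\pi^2\theta^2)>5/2$, it remains to show that
$$\frac{(A+2B)I}{AB}\le\frac52. \tag{11}$$
Let $S=A+B$. If $S\le1$, then $I=ABS$ and the left side is at most $2$. If $S>1$, then $I=ABS-(S-1)^2(S+2)/3$. Using $AB\le S^2/4$ and $A+2B\le S+1$, the left side is at most
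$$\frac{(S+1)(-S^3+12S-8)}{3S^2}=\frac52-\frac{(S^2+0.5S-2.7)^2+0.65(S-1)^2+0.06}{3S^2}.$$
This proves (11). ∎

### E. The Early-Exit Law

The boresight moves at speed $v$ according to three rules.

1. Descend the current meridian until blocked.
2. Descend the blocking boundary to the exit level constructed in Lemma 2, turning left if both directions descend. Then return to rule 1.
3. Stop at $\mathbf r$.

This law is reactive, and disjointness makes it safe. The level strictly decreases until arrival. Since $e\le s_0$, each cone blocks at most once, so the trajectory consists of finitely many arcs.

## IV. OPTIMALITY ANALYSIS

**Theorem 1.** Under Assumption 1 and the speed bound $v$, the following hold for $0<\Theta_0<\pi$.

(i) Every guidance law has $E(t)\ge\rho_c(t)$ for all $t$. Scenes with one cone suffice.

(ii) Every reactive law has $E(t)\ge\rho_*(t)$ for all $t$.

(iii) The early-exit law has $E(t+0.05/v)\le\rho_*(t)$ for all $t$. It has $E(t)=\rho_*(t)$ whenever $\Theta_0\le\Theta^*$ or $\rho_*(t)\ge1$.

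Consequently, $\rho_c$ is the optimal envelope among all laws when $\Theta_0\le\Theta^*$. A reactive law can guarantee $\rho_c$ if and only if $\Theta_0\le\Theta^*$.

*Proof.* Rescale time so that $v=1$.

**Step 1: One cone.** Let $\mathbf q_0$ have level $w\in(0,\pi)$, and let $D$ be the cap with diameter $\mathbf q_0\mathbf r$ and radius $a=w/2$. Suppose a trajectory from $\mathbf q_0$ avoids the interior of $D$ and is at level $s\le w$ at time $t$. We claim that $t\ge T(w,s)$.

Use polar coordinates $(\varrho,\phi)$ about the centre of $D$, with $\phi\in[0,\pi]$ the unsigned angle from $\mathbf q_0$. If the trajectory visits a point $\mathbf y$ with $\varrho=\pi/2$, then $\mathbf y\cdot(\mathbf q_0+\mathbf r)=0$. The distances from $\mathbf y$ to $\mathbf q_0$ and $\mathbf r$ sum to $\pi$, so
$$t+s\ge\pi\ge\pi\sin a\ge T(w,s)+s .$$
The last inequality holds because the rest of the half-circle joins level $s$ to $\mathbf r$.

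Otherwise $a\le\varrho<\pi/2$ throughout, and the final position satisfies $t\ge\phi\sin a$. Moreover,
$$\cos s=\cos\varrho\cos a-\sin\varrho\sin a\cos\phi\le\cos^2a-\sin^2a\cos\phi,$$
since the difference between the two sides is at most $\cos(\varrho-a)-1$. Thus $c(s)\ge c(w)\cos(\phi/2)$, proving the claim.

By the Arzelà–Ascoli theorem, for each $\varepsilon>0$ a slightly smaller concentric cap forces $t\ge T(w,s)-\varepsilon$ on all safe trajectories. This cap misses $\mathbf r$ and lies strictly below level $w$. Taking $\mathbf q_0=\mathbf p$ proves (i).

**Step 2: Many small cones.** Consider an adversary who watches the trajectory and inserts finitely many cones. Each new cone must miss the previous cones and the path already travelled. Against a reactive law, presenting the final scene from the outset produces the same trajectory.

Fix a compact interval of levels $\mathcal I\subset(0,\pi)$. For $\mathbf q$ at level $u$ and $[u-h,u]\subset\mathcal I$, put
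$$\mathcal R(\mathbf q,h)=\{\mathbf y:\operatorname{dist}(\mathbf y,\mathbf q)<3h,\ u-h<\Theta(\mathbf y)<u\}.$$
Call $k\in[1,\kappa)$ *enforceable* if, for all such $\mathbf q,h$, the adversary has a strategy with these properties:

- It starts when the trajectory first reaches level $u$, at $\mathbf q$, with $\mathcal R(\mathbf q,h)$ free of cones.
- It inserts finitely many cones, all inside $\mathcal R(\mathbf q,h)$.
- It forces at least $kh$ further time before level $u-h$ is reached.

The value $1$ is enforceable without inserting anything. In general it suffices to treat small $h$. A larger band can be divided into at least three equal small bands, playing in each one whose top is reached within time $2h$.

Suppose $k$ is enforceable. Fix $\varepsilon\in(0,1/2)$, let $h=2a$ be small, and let $\mathbf f$ be the point at distance $a$ down the meridian from $\mathbf q$. Insert the cone with centre $\mathbf f$ and radius $(1-\varepsilon)a$.

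Put $L=\lceil3/\varepsilon\rceil$ and $h'=a/L$. For $0\le j\le L$, let $\mathbf q_j$ be the first point reached at level $u-a-jh'$. Play the $k$-strategy in $\mathcal R(\mathbf q_j,h')$ whenever $j<L$, the elapsed time is at most $2h$, and $\operatorname{dist}(\mathbf q_j,\mathbf f)\ge a$. These regions are disjoint, miss the first cone, and lie in $\mathcal R(\mathbf q,h)$.

We may assume that level $u-h$ is reached at an elapsed time $t\le2h$. In polar coordinates about $\mathbf f$, with $\phi$ measured from $\mathbf q$, the trajectory then satisfies
$$(1-\varepsilon)a\le\varrho\le5a,\qquad \Theta=u-a+\varrho\cos\phi+O(a^2),$$
uniformly on $\mathcal I$. Let $j$ be the largest index with $\varrho(\mathbf q_j)<a$, or $j=0$ if there is none. In either case,
$$1-\cos\phi(\mathbf q_j)\ge1+jh'/a-O(a).$$
Since $\phi\ge\kappa(1-\cos\phi)$, reaching $\mathbf q_j$ takes at least
$$\phi(\mathbf q_j)\sin((1-\varepsilon)a)\ge(1-\varepsilon)\kappa(a+jh')-O(a^2).$$
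The $k$-strategy is played in every band after the $j$th. Therefore
$$t\ge(1-\varepsilon)\kappa(a+jh')+k\big(a-(j+1)h'\big)-O(a^2)\ge(\kappa+k-4\varepsilon)a-O(a^2).$$
Every value in $[1,(k+\kappa)/2)$ is thus enforceable. By iteration, every value in $[1,\kappa)$ is enforceable.

Given $s<\Theta_0$, let $w$ maximize (2) for $u=\Theta_0$. Enforce $k$ from level $\Theta_0$ to level $w$, then insert the cone of Step 1. Reaching level $s$ takes at least $k(\Theta_0-w)+T(w,s)-\varepsilon$. Letting $k\uparrow\kappa$ and $\varepsilon\downarrow0$ proves (ii).

**Step 3: The error during a detour.** Consider a detour from level $u$ to level $e$, and put $G(s)=\ell(s)-F(u,s)$. Then $G(u)=0$, and $G'$ has the sign of $\cos\beta_*-|\cos\beta|$.

By (5), $\cos\beta(s)/\tan(s/2)$ increases with $s$. For $s\ge s_0$, Lemma 1(b) therefore gives
$$0\le\cos\beta(s)\le\frac{\tan(s/2)}{\tan(u/2)}\le\cos\beta_*(s).$$
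Hence $G\le0$ on $[s_0,u]$.

Below $s_0$, the sign of $G'$ is that of the increasing function $\cos\beta_*+\cos\beta$. The maximum of $G$ on $[e,s_0]$ is thus at an endpoint. Lemmas 1(a) and 2 give
$$G(s)\le\Delta:=\int_e^u(U'-V')\,dy\qquad(e\le s\le s_0).$$
Call $\Delta$ the *excess* of the detour, and charge it when the trajectory reaches $s_0$.

**Step 4: Concatenation.** A completed detour takes at most $V(u)-V(e)+\Delta$. A meridian segment from $u$ to $s$ takes $u-s\le V(u)-V(s)\le F(u,s)$.

Suppose level $s$ lies on a piece that starts at level $u$, and let $\Sigma$ be the total excess charged by then. Step 3 and Lemma 1(a) bound the arrival time by
$$V(\Theta_0)-V(u)+F(u,s)+\Sigma\le F(\Theta_0,s)+\Sigma .$$
The detours occupy nonoverlapping level intervals, so $\Sigma<0.05$ by (7). A positive excess requires both $u>\Theta^*$ and $s_0<\pi/2$ for that detour. Hence $\Sigma=0$ if $\Theta_0\le\Theta^*$ or $s\ge\pi/2$. Together with (ii), this proves (iii).

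Finally, $V(\Theta_0)>\pi\sin(\Theta_0/2)$ when $\Theta_0>\Theta^*$. In that case $\rho_*$ is still positive when $\rho_c$ vanishes. The remaining assertions follow from Lemma 1(c). ∎

**Remark 1.** Part (ii) does not cover randomized laws, laws with a positive sensing range, or planners that know the scene. Part (i) constrains every safe trajectory.

## V. TORQUE CONTROLLER WITHOUT FREEZING

We transfer the result to (1) using standard funnel feedback [2], [3]. As in [5], the controller tracks a safe reference within a narrow tube.

**Theorem 2.** Let $E$ be the worst-case error of the early-exit law, and suppose $\inf_{t\ge0}(\rho(t)-E(t))>0$. Fix a known scene and an initial attitude with $R(0)\mathbf b=\mathbf p$, and let $\boldsymbol\omega(0)=0$. There is a continuous feedback, independent of $J$ and $\mathbf d$, with the following property. For every symmetric positive-definite $J$ and bounded measurable $\mathbf d$, the solution is global, the torque is bounded, the boresight avoids every closed cone, and
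$$\|\boldsymbol\omega(t)\|<v,\qquad x_e(t)<\rho(t)\qquad(t\ge0).$$

*Proof.* Enlarge the cones slightly while preserving Assumption 1, and let $\bar{\mathbf q}$ be the resulting early-exit trajectory. Lift it to an attitude $\bar R$ starting at $R(0)$, using the inertial angular velocity $\bar{\mathbf q}\times\dot{\bar{\mathbf q}}$. The body rate $\bar{\boldsymbol\omega}$ has norm at most $v$ and vanishes after a finite time.

Approximate $\bar{\boldsymbol\omega}$ in $L^1$ by a smooth $\boldsymbol\omega_d$, compactly supported in $(0,\infty)$, with $\max\|\boldsymbol\omega_d\|<v$. The corresponding attitude satisfies $\|R_d-\bar R\|\le\|\boldsymbol\omega_d-\bar{\boldsymbol\omega}\|_{L^1}$. For a close enough approximation, $R_d$ meets all constraints with uniform margins.

For small $\mu\in(0,1)$, define
$$\tilde R=R_d^TR,\quad \mathbf e^\times=\tfrac12(\tilde R-\tilde R^T),\quad \mathbf z=\boldsymbol\omega-\tilde R^T\boldsymbol\omega_d+\mathbf e,\quad \mathbf u=-\frac{\mathbf z}{\mu^2-\|\mathbf z\|^2}.$$
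Initially $\mathbf z=0$, and the rotation angle $\vartheta$ of $\tilde R$ is zero. Moreover,
$$\frac d{dt}(1-\cos\vartheta)=\mathbf e\cdot(\mathbf z-\mathbf e)\le\sin\vartheta\,(\|\mathbf z\|-\sin\vartheta).$$
While $\|\mathbf z\|<\mu$, it follows that $\vartheta<\arcsin\mu$ and $\|\boldsymbol\omega\|\le\|\boldsymbol\omega_d\|+2\mu$. Thus $\dot{\mathbf z}-J^{-1}\mathbf u$ is uniformly bounded, and
$$\frac12\frac d{dt}\|\mathbf z\|^2\le-\frac{\|\mathbf z\|^2}{\|J\|(\mu^2-\|\mathbf z\|^2)}+C$$
for a constant $C$. This keeps $\|\mathbf z\|$ uniformly below $\mu$, which gives global existence and bounded torque. Choosing $\mu$ small relative to the reference margins completes the proof. ∎

**Remark 2.** The torque bound depends on the scene, the margin, $J$ and $\mathbf d$. No uniform bound is claimed.

## VI. FURTHER DISCUSSION ON PER-AXIS RATE LIMITS

Under the constraint $|\omega_i|\le M_\omega$, the available boresight speed depends on direction and on roll. The worst case nevertheless has a simple leading term. Define
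$$\Lambda(\mathbf b)=\tfrac14\operatorname{perimeter}\{\mathbf x\in\mathbf b^\perp:\|\mathbf x\|_1\le1\}.$$

**Theorem 3.** Consider the kinematics $\dot R=R\boldsymbol\omega^\times$ with $|\omega_i|\le M_\omega$. As $\Theta_0\to0$, the supremum over scenes of the minimum safe slew time is
$$\frac{\Lambda(\mathbf b)\,\Theta_0}{M_\omega}\big(1+O(\Theta_0)\big),$$
uniformly in the initial attitude. For a body axis, $\Lambda=\sqrt2$. The minimum of $\Lambda$ is $3\sqrt2/4$, attained at $\mathbf b=(1,1,1)/\sqrt3$.

*Proof.* Set $M_\omega=1$. The feasible body-frame velocities form the polygon $K=\{\boldsymbol\omega\times\mathbf b:\|\boldsymbol\omega\|_\infty\le1\}$. Its support function on $\mathbf b^\perp$ is $\boldsymbol\zeta\mapsto\|\mathbf b\times\boldsymbol\zeta\|_1$. Its polar is therefore the section defining $\Lambda$, rotated by a right angle.

Write this centrally symmetric polar polygon as a Minkowski sum $\sum_j[-\mathbf n_j,\mathbf n_j]$. The norm with unit ball $K$ is then
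$$N(\boldsymbol\xi)=\sum_j|\mathbf n_j\cdot\boldsymbol\xi|,\qquad\text{and}\qquad \Lambda=\sum_j\|\mathbf n_j\|.$$

Project stereographically from $-\mathbf p$ onto the tangent plane at $\mathbf p$, identified with $\mathbf b^\perp$ by $R(0)$. During a time $O(\Theta_0)$, the attitude changes by $O(\Theta_0)$. The least traversal time of a path of length $O(\Theta_0)$ thus equals its projected $N$-length up to a factor $1+O(\Theta_0)$. Every cone that meets the segment $\mathbf p\mathbf r$ projects to a disc, since a convex complement would contain the whole segment.

For the upper bound, replace each chord of this segment through a disc by its minor arc. On an arc of radius $\varrho$ and angle $2\gamma\le\pi$, a unit linear functional has total variation at most $2\varrho\sin\gamma$, the chord length. The $N$-length of the whole path is therefore at most $\Lambda$ times the length of the segment.

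For the lower bound, take a disc centred at the midpoint of the segment, with radius $\varrho$ arbitrarily close to half its length. A safe path and its reflection in the centre form a closed curve of odd winding number. This curve meets every ray from the centre at distance at least $\varrho$. Each unit linear functional hence has variation at least $4\varrho$ on the curve, and at least $2\varrho$ on the path. The path has $N$-length at least $2\varrho\Lambda$.

For a body axis, the section is a square of side $\sqrt2$. For the diagonal, it is a regular hexagon of side $1/\sqrt2$. Meyer and Pajor [14] proved that the central hyperplane section of the $\ell^1$ ball orthogonal to the main diagonal has the least volume. Every section here has at most six sides, because its vertices lie on the coordinate planes. The isoperimetric inequality for hexagons then shows that the diagonal section also has the least perimeter. ∎

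## VII. NUMERICAL CONSEQUENCES

The table evaluates the worst-case arrival times of Theorem 1 at $v=3^\circ/\mathrm s$. The entries are rounded values of the formulas, not simulations.

| $\Theta_0$ | No cones | Lower bound, all laws | Best reactive law | Classical $\pi/2$ bound |
|---|---|---|---|---|
| $30^\circ$ | 10.0 s | 15.5 s | 15.5 s | 15.7 s |
| $90^\circ$ | 30.0 s | 42.4 s | 43.8–44.8 s | 47.1 s |
| $150^\circ$ | 50.0 s | 58.0 s | 71.4–72.4 s | 78.5 s |

The results also give a tuning rule for the nominal envelope of [1],
$$\rho(t)=(\rho_0-\rho_\infty)e^{-k_\rho t}+\rho_\infty,\qquad 0<\rho_\infty<x_e(0)<\rho_0.$$
For $\Theta_0\le\Theta^*$ and the norm bound $v$, set
$$k^*=\frac v{\sqrt{2x_e(0)}}\ \min_\psi\ \frac1\psi\ln\frac{\rho_0-\rho_\infty}{x_e(0)\cos^2\psi-\rho_\infty},$$
where $\psi\in(0,\pi/2)$ ranges over values with positive denominator. If $k_\rho<k^*$, then $\rho$ exceeds $\rho_c$ by a uniform margin, and Theorem 2 meets it in every scene without freezing. If $k_\rho>k^*$, then $\rho<\rho_c$ at some instant. A single cone then makes the envelope infeasible for every controller.

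## VIII. CONCLUSION

For disjoint cones and a norm bound on the rate, the unavoidable conflict between safety and performance can be computed before the maneuver. Up to $\Theta^*\approx57.06^\circ$, it is described exactly by a raised cosine. Beyond this sharp threshold, the optimal reactive envelope is $\rho_*$ up to a delay of $0.05/v$.

We have not closed that remaining delay, nor determined the full optimal envelope above $\Theta^*$ for planners that know the scene. The latter question appears related to the permeability of circle packings [10].
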